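\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Polynomial ill-conditioning of $\alpha$-Toeplitz sequences for
$\alpha\ge2$: lower bounds for most sizes and examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given an integer $\alpha\ge2$ and complex numbers $a_k$, consider the
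$\alpha$-Toeplitz matrices $T_{n,\alpha}=[a_{r-\alpha s}]_{r,s=0}^{n-1}$.
When the $a_k$ are the Fourier coefficients of an integrable function $f$,
the distribution theorem of Ngondiep, Serra-Capizzano and Sesana implies
that the smallest singular value tends to zero, with no rate. We prove that,
for nonzero $f\in L^2$ and $0<\varepsilon\le1$, at most $C\varepsilon^{-p}$
sizes $n$ satisfy $\smin(T_{n,\alpha})\ge\varepsilon\|f\|_2$, where $C$ and
$p$ are absolute constants. For arbitrary coefficients, the condition number
of $T_{n,\alpha}$ exceeds a fixed positive power of $n$ for all but
$O_\alpha(\sqrt N)$ sizes $n\le N$. The same holds for the leading sections
of every complex Hankel matrix. The polynomial scale is the right one: for
each $\alpha\ge2$ we construct a continuous symbol with
$\smin(T_{n,\alpha})\ge c_\alpha n^{-q}$ for all $n$, with $q$ absolute.
A second example shows that exceptional sizes must be allowed. The optimal
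exponents are not determined.
\end{abstract}

\noindent{\bf AMS SC:} 15A12, 15A18, 15B05, 47A68.

\section{Introduction}\label{sec:intro}

An $\alpha$-Toeplitz matrix is one in which every column repeats the previous
one $\alpha$ places further down, that is,
$T_{n,\alpha}=[a_{r-\alpha s}]_{r,s=0}^{n-1}$. For $n=4$ and $\alpha=2$ it reads
\[
T_{4,2}=\begin{bmatrix}
a_0&a_{-2}&a_{-4}&a_{-6}\\
a_1&a_{-1}&a_{-3}&a_{-5}\\
a_2&a_{0}&a_{-2}&a_{-4}\\
a_3&a_{1}&a_{-1}&a_{-3}
\end{bmatrix}.
\]
We write $T_{n,\alpha}(f)$ when the $a_k$ are the Fourier coefficients of a
scalar function $f$ on the unit circle. This structure is met in subdivision,
in wavelet analysis and in the grid transfer operators of multigrid methods;
see \cite{NSS,DSS} and the references there.

Ngondiep, Serra-Capizzano and Sesana \cite{NSS} found the singular value
distribution of $\{T_{n,\alpha}(f)\}$ for $f\in L^1$. The distribution function
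vanishes on a fraction at least $1-1/\alpha$ of its domain. Hence, for
$\alpha\ge2$, the smallest singular value tends to zero whatever the symbol is,
in contrast with the Toeplitz case $\alpha=1$. Later work has treated
regularizing preconditioners \cite{ENSS} and the clustering of eigenvalues
\cite{SS,Ng}. As far as we know, no rate for this ill-conditioning has been
given for general symbols. For $f\in L^2$, comparing $\smin$ with the norm of
the last column gives
\[
\sum_{n\ge1}\frac{\smin(T_{n,\alpha}(f))^2}{n}\le\|f\|_2^2 .
\]
This leaves room for $\smin$ to be of order $1/\log n$ for all $n$.

More is known for Hankel matrices, which are contained in the case $\alpha=2$.
Real positive definite Hankel matrices are exponentially ill-conditioned
\cite{Ty,Be,BT}, and decay and regularity of the entries give decay of the
singular values \cite{PY}. For functions of bounded characteristic, Cantor
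\cite{Ca} proved that the $n$-th root of the $n$-th Hankel determinant tends to
zero. The conditioning of related matrices in Pad\'e approximation is studied
in \cite{BM,Mas}. Without positivity or regularity, however, a single matrix
obeys no lower bound: the exchange matrix is Hankel, and there are
$\alpha$-Toeplitz permutation matrices of arbitrarily large size. An
obstruction must therefore involve many sizes at once.

In this paper we show that there is such an obstruction and that it is of
polynomial strength. Let $\alpha\ge2$, and let $\kappa$ denote the spectral
condition number, equal to $\infty$ for a singular matrix. We obtain the
following results, in which $C$, $p$ and $q$ are absolute constants.
\begin{itemize}
\item For nonzero $f\in L^2$ and $0<\varepsilon\le1$ (Theorem \ref{thm:main}),
\[
\#\{n\ge1:\ \smin(T_{n,\alpha}(f))\ge\varepsilon\|f\|_2\}\le C\varepsilon^{-p}.
\]
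\item For any complex sequence $\{a_k\}$, one has
$\kappa(T_{n,\alpha})>n^{1/(4p)}$ for all but $O_\alpha(\sqrt N)$ sizes
$n\le N$ (Theorem \ref{thm:cond}). The same is true for Hankel sections
(Corollary \ref{cor:hankel}).
\item There is a continuous $f$ with
$\smin(T_{n,\alpha}(f))\ge c_\alpha n^{-q}$ for every $n$, where $c_\alpha>0$
(Theorem \ref{thm:all}). So the first two statements can be improved in their
exponents, but not beyond the polynomial scale.
\item For bounded symbols, $\smin$ can decay arbitrarily slowly along sparse
sequences of sizes, and $p$ cannot be smaller than $1$
(Theorem \ref{thm:sparse}).
\end{itemize}
Our value of $p$ is very large, and we have not tried to reduce it.

The method is as follows. To each size with $T_{n,\alpha}$ invertible we attach
a matrix function $Y_n$ of order $\alpha+1$ on the unit circle. It is a version
of the Riemann--Hilbert matrix of orthogonal and multiple orthogonal polynomials
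\cite{FIK,VGK}, and its inverse is described by Mahler's duality \cite{Mah}. We
then average $Y_n^*Y_n$ over larger and larger sets of well-conditioned sizes.
A functional built from the spectral factors of the average grows by a fixed
amount each time two suitably separated sets are merged. One part of this
growth is the log-determinant divergence studied in \cite{Sra}; a related
quantity appears in the Szeg\H{o} theory of canonical systems \cite{BD}. The
source of the growth is that two hyperplanes of $\mathbb C^{\alpha+1}$ must
meet nontrivially when $\alpha\ge2$.

Section \ref{sec:tools} collects notation and classical tools. Section
\ref{sec:Y} constructs the functions $Y_n$, and Section \ref{sec:main} proves
the bound on the smallest singular values. Section \ref{sec:gen} extends it to
arbitrary coefficients and to Hankel matrices. The examples are in Section
\ref{sec:ex}, and open questions are in Section \ref{sec:end}.

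\section{General definitions and tools}\label{sec:tools}

Throughout, $\alpha\ge2$ and $d=\alpha+1$. The letter $C$ denotes absolute
constants and $C_\alpha$ constants depending only on $\alpha$; their values may
change from line to line. Integrals are taken over the unit circle $\T$ with
normalized Lebesgue measure, and $\avg$ is the arithmetic mean over a finite
set. For a matrix or vector $X$, $\|X\|$ is the spectral norm and $|X|$ is the
Frobenius norm. For a matrix function $X$ on $\T$ we put
$\|X\|_2^2=\int|X|^2$. Its Fourier coefficients are $\widehat X(j)$, its
\emph{frequencies} are the $j$ with $\widehat X(j)\ne0$, and
$X^0=\widehat X(0)$. The adjoint $X^*$ is taken pointwise on $\T$.

Rows and columns of $d\times d$ matrices are numbered $0,\ldots,\alpha$. The
first coordinate vector is $e_0$, and $E=e_0e_0^T$. Let $\cR_+$ (respectively
$\cR_-$) be the algebra of rational $d\times d$ matrix functions without poles
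on $\T$ whose frequencies are nonnegative (respectively nonpositive). Let
$\cG_\pm$ be the group of invertible elements of $\cR_\pm$. On $\cR_\pm$ the
map $X\mapsto X^0$ is evaluation at $0$ or at $\infty$, so it is multiplicative.
By subharmonicity and the mean value property,
\begin{equation}\label{eq:mean}
\log\|X^0\|\le\int\log\|X\|,\qquad
\log|\det X^0|=\int\log|\det X|\qquad(X\in\cG_\pm).
\end{equation}

We use the matrix Fej\'er--Riesz theorem in the following form.

\begin{proposition}[see \cite{DR}]\label{prop:FR}
A $d\times d$ Laurent polynomial $Q$ which is positive definite on $\T$ can be
written there as $Q=(G^+)^*G^+=(G^-)^*G^-$ with $G^\pm\in\cG_\pm$.
\end{proposition}

Let $P$ be the projection onto the negative frequencies.

\begin{proposition}\label{prop:kol}
For every finite family of scalar Laurent polynomials $g_j$,
\[
\int\Big(\sum_j|Pg_j|^2\Big)^{1/4}\le
C\Big(\int\Big(\sum_j|g_j|^2\Big)^{1/2}\Big)^{1/2}.
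\]
\end{proposition}

\begin{proof}
For one function this is Kolmogorov's inequality \cite[Chapter 4]{Du}. The
vector form follows in the usual way: apply it to $\sum_j\xi_jg_j$, where the
$\xi_j$ are independent standard complex Gaussian variables, take expectations,
and use Jensen's inequality on the right.
\end{proof}

\section{Matrix functions attached to $\alpha$-Toeplitz matrices}\label{sec:Y}

In this section $f$ is a Laurent polynomial with $\|f\|_2\le1$, and $K\ge1$. Put
\[
f_i(z)=\sum_ta_{i-1+\alpha t}z^t\quad(1\le i\le\alpha),\qquad
\mathbf f=[f_1,\ldots,f_\alpha],\qquad
V=\begin{bmatrix}1&\mathbf f\\0&I_\alpha\end{bmatrix}.
\]
Then $\|\mathbf f\|_2\le1$. For $n\ge\alpha$, let $n_i\ge1$ be the number of
$t\ge0$ with $i-1+\alpha t<n$, so that $\sum_in_i=n$. For a polynomial
$x(z)=\sum_s\widehat x(s)z^s$ we have
\begin{equation}\label{eq:poly}
\widehat{f_ix}(t)=\sum_sa_{r-\alpha s}\,\widehat x(s),\qquad r=i-1+\alpha t.
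\end{equation}

\begin{lemma}\label{lem:Y}
To each $n\ge\alpha$ with $\smin(T_{n,\alpha}(f))\ge1/K$ one can attach a
$d\times d$ Laurent polynomial $Y_{(n)}$ such that
\begin{equation}\label{eq:two}
Y_{(n)}=A^-\diag(z^n,1,\ldots,1)=A^+\diag(1,z^{n_1},\ldots,z^{n_\alpha})\,V,
\end{equation}
where $A^\pm\in\cG_\pm$ depend on $n$ and $\det A^\pm=1$. For every finite
nonempty set $S$ of such sizes,
\begin{equation}\label{eq:size}
\int\log\avg_{n\in S}|Y_{(n)}|^2\le\log(CdK^2),\qquad
\int\log\avg_{n\in S}|Y_{(n)}^{-1}|^2\le\log(CdK^2).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:poly} there are a monic polynomial $x_0$ of degree $n$ and
polynomials $x_1,\ldots,x_\alpha$ of degree less than $n$ such that
\[
\widehat{f_ix_j}(t)=\delta_{ij}\delta_{t0}
\qquad(1\le i\le\alpha,\ 0\le j\le\alpha,\ 0\le t<n_i).
\]
Indeed, each $x_j$ is found by solving a system with matrix $T_{n,\alpha}(f)$
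and right-hand side of norm at most $1$. In particular $\|x_j\|_2^2\le2K^2$.
Define $Y=Y_{(n)}$ by
\[
Y_{j0}=x_j,\qquad Y_{ji}=\delta_{ij}+P(f_ix_j)\quad(1\le i\le\alpha).
\]
The first equality in \eqref{eq:two} holds with $A^-\in\cR_-$ and
$(A^-)^0=I_d$. For $i\ge1$, the entry $(YV^{-1})_{ji}=Y_{ji}-f_ix_j$ has no
frequency below $n_i$. So the second equality holds with $A^+\in\cR_+$. Taking
determinants gives $\det A^+=\det A^-$. This function is therefore constant and
equal to $1$, whence $A^\pm\in\cG_\pm$.

Let $[u_j,v_{1j},\ldots,v_{\alpha j}]^T$ be column $j$ of $Y^{-1}$. By the first
factorization, $u_j-\delta_{j0}z^{-n}$ has only frequencies below $-n$, and
$v_{ij}-\delta_{ij}$ has only negative frequencies. By the second, $v_{ij}$ has
no frequency below $-n_i$, and $u_j+\sum_if_iv_{ij}$ is a polynomial. Thus,
for a vector $w\in\mathbb C^n$ depending on $j$,
\[
v_{ij}=\delta_{ij}+\sum_{t=0}^{n_i-1}w_{i-1+\alpha t}\,z^{-t-1},\qquad
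u_j=-P\Big(\sum_if_iv_{ij}\Big).
\]
Compare the coefficients of $z^{-s-1}$, $0\le s<n$, in the last identity. We get
$(T_{n,\alpha}^Tw)_s=-\delta_{s,n-1}$ if $j=0$, and
$(T_{n,\alpha}^Tw)_s=-\widehat{f_j}(-s-1)$ if $j\ge1$. Hence $|w|\le K$ and
$\sum_i\|v_{ij}\|_2^2\le2K^2$.

Now let $n$ run through $S$, and set
\[
\xi^2=\avg_{n\in S}\sum_j|x_j|^2,\qquad
\eta^2=\avg_{n\in S}\sum_{i,j}|v_{ij}|^2 .
\]
Both $\|\xi\|_2^2$ and $\|\eta\|_2^2$ are at most $2dK^2$. Pointwise,
\[
\avg_{n\in S}\sum_{i,j}|f_ix_j|^2=|\mathbf f|^2\xi^2,\qquad
\avg_{n\in S}\sum_j\Big|\sum_if_iv_{ij}\Big|^2\le|\mathbf f|^2\eta^2,
\]
and the integrals of $|\mathbf f|\xi$ and $|\mathbf f|\eta$ are at most
$\sqrt{2d}\,K$. Proposition \ref{prop:kol} gives
$\int(\avg_n|Y_{(n)}^{\pm1}|^2)^{1/4}\le C(dK^2)^{1/4}$, and \eqref{eq:size}
follows from Jensen's inequality.
\end{proof}

We isolate the properties that will be used. For $k\in\Z$ let
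\[
D_k^-=\diag(z^{\alpha k},1,\ldots,1),\qquad D_k^+=\diag(1,z^k,\ldots,z^k).
\]

\begin{definition}\label{def:adm}
Let $A\subset\Z$ be finite and nonempty, and let $M\ge1$. A family
$\{Y_k\}_{k\in A}$ of $d\times d$ Laurent polynomials is \emph{$M$-admissible}
if there are $d\times d$ Laurent polynomials $R_+,R_-$ such that, for both signs:
\begin{itemize}
\item[(a)] $|\det Y_k|=|\det R_\pm|=1$ on $\T$;
\item[(b)] $Y_k\in\cG_\pm D_k^\pm R_\pm$ for every $k\in A$;
\item[(c)] $\int\log\|R_\pm\|$ and $\int\log\|R_\pm^{-1}\|$ are at most $\log M$;
\item[(d)] $\int\log\avg_{k\in S}|Y_k^{\pm1}|^2\le\log(dM^2)$ for every
nonempty $S\subset A$.
\end{itemize}
\end{definition}

By (a) the determinants are monomials, so the inverses are Laurent polynomials
too. The definition has a symmetry: if $\{Y_k\}_{k\in A}$ is $M$-admissible,
then so is
\begin{equation}\label{eq:dual}
\{Y_{-k}^{-T}\}_{k\in-A},
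\end{equation}
with $R_\pm$ replaced by the inverse transposes $R_\pm^{-T}$.

\begin{corollary}\label{cor:adm}
Let $0\le\nu<\alpha$, and let $A$ be a finite nonempty set of integers $k\ge1$
with $\smin(T_{\nu+\alpha k,\alpha}(f))\ge1/K$. Then the functions
$Y_k=Y_{(\nu+\alpha k)}$, $k\in A$, form a $CK$-admissible family.
\end{corollary}

\begin{proof}
For $n=\nu+\alpha k$ we have $n_i=k+\nu_i$, where $\nu_i\in\{0,1\}$ does not
depend on $k$. Take $R_-=\diag(z^\nu,1,\ldots,1)$ and
$R_+=\diag(1,z^{\nu_1},\ldots,z^{\nu_\alpha})V$. Property (c) follows from
$\int\log\|V^{\pm1}\|\le\int\log(1+|\mathbf f|)\le\log2$, and the others from
Lemma \ref{lem:Y}.
\end{proof}

\section{Smallest singular values of $\alpha$-Toeplitz matrices}\label{sec:main}

We fix an $M$-admissible family $\{Y_k\}_{k\in A}$. Our aim is to bound $\#A$
by a power of $M$.

\subsection{Some preparatory results}

For nonempty $S\subset A$ put
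\[
Q_S=\avg_{k\in S}Y_k^*Y_k,\qquad \Psi(S)=\int\log\det Q_S .
\]
For $k\in A$, choose by Proposition \ref{prop:FR} factors
$G^\pm_{S,k}\in\cG_\pm$ of $Y_k^{-*}Q_SY_k^{-1}$. By (b) we can write
\[
\Phi^\pm_{S,k}:=G^\pm_{S,k}Y_k=\Gamma^\pm_{S,k}D_k^\pm R_\pm,
\qquad\Gamma^\pm_{S,k}\in\cG_\pm .
\]
These functions satisfy $(\Phi^\pm_{S,k})^*\Phi^\pm_{S,k}=Q_S$. By (a) and
\eqref{eq:mean},
\begin{equation}\label{eq:det}
\log|\det(\Gamma^\pm_{S,k})^0|=\tfrac12\Psi(S).
\end{equation}

For fixed $S$, the quotient of any two of the functions $\Phi^\pm_{S,k}$ is
unitary on $\T$. We use the following unitary functions, where $k<l$ are in $A$:
\begin{align*}
U_{S,k}&=\Phi^+_{S,k}(\Phi^-_{S,k})^{-1}=G^+_{S,k}(G^-_{S,k})^{-1},\\
H^-_{S,k,l}&=\Phi^-_{S,k}(\Phi^-_{S,l})^{-1}
=\Gamma^-_{S,k}\diag(z^{-\alpha(l-k)},1,\ldots,1)(\Gamma^-_{S,l})^{-1},\\
H^+_{S,k,l}&=z^{l-k}\Phi^+_{S,k}(\Phi^+_{S,l})^{-1}
=\Gamma^+_{S,k}\diag(z^{l-k},1,\ldots,1)(\Gamma^+_{S,l})^{-1}.
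\end{align*}
We omit the sign in statements that hold for both signs. The mean
\[
H_{S,k,l}^0=\Gamma_{S,k}^0(I_d-E)(\Gamma_{S,l}^0)^{-1}
\]
is a contraction of rank $\alpha$. Write the product of its nonzero singular
values as $\exp(-\lambda_S(k,l))$, so that $\lambda_S(k,l)\ge0$. This product is
the norm of the adjugate matrix. Hence, by \eqref{eq:det},
\begin{equation}\label{eq:lambda}
\exp(-\lambda_S(k,l))=\big\|\Gamma_{S,l}^0\,E\,(\Gamma_{S,k}^0)^{-1}\big\|.
\end{equation}
Set $\lambda_S(k,k)=0$. Since $E^2=E$,
\begin{equation}\label{eq:super}
\lambda_S(k,m)\ge\lambda_S(k,l)+\lambda_S(l,m)\qquad(k\le l\le m).
\end{equation}
Finally, put
\[
\Lambda(S)=\lambda^+_S(\min S,\max S)+\lambda^-_S(\min S,\max S).
\]
Both $\Psi$ and $\Lambda$ vanish on singletons.

\begin{lemma}\label{lem:upper}
For every nonempty $S\subset A$, one has $\Psi(S)\le2d\log M$ and
$\Lambda(S)\le2\log(dM^4)$.
\end{lemma}

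\begin{proof}
The first bound follows from $\det Q_S\le(\tr Q_S/d)^d$ and (d). Matrix
inversion is operator convex, so $Q_S^{-1}\le\avg_kY_k^{-1}Y_k^{-*}$. Thus (d)
gives $\int\log\|Q_S^{\pm1}\|\le\log(dM^2)$. On $\T$ we have
\[
\|\Gamma_{S,k}\|\le\|Q_S\|^{1/2}\|R^{-1}\|,\qquad
\|\Gamma_{S,k}^{-1}\|\le\|R\|\,\|Q_S^{-1}\|^{1/2}.
\]
By \eqref{eq:mean} and (c), both $\Gamma_{S,k}^0$ and its inverse have norm at
most $\sqrt d\,M^2$. Since $\|E\|=1$, the norm in \eqref{eq:lambda} is at least
$1/(dM^4)$.
\end{proof}

The next lemma locates the frequencies of $U_{S,k}$ when $k$ is the last point
of $S$.

\begin{lemma}\label{lem:freq}
Let $\Delta=\diam S$ and $U=U_{S,\max S}$. Then $U$ has no frequency above
$\Delta$, and for every $g>0$,
\[
\sum_{j\le-g}|\widehat U(j)|^2\le\frac{d\Delta}{\Delta+g}.
\]
\end{lemma}

\begin{proof}
Let $l=\max S$ and $k\in S$. Property (b) with the sign $-$ shows that
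$Y_kY_l^{-1}$ has no positive frequency. With the sign $+$, it shows that there
is no frequency below $k-l$. So the frequencies of
$\widetilde Q=Y_l^{-*}Q_SY_l^{-1}$ lie in $[-\Delta,\Delta]$. Now
\[
U=(G^+_{S,l})^{-*}\,\widetilde Q\,(G^-_{S,l})^{-1},
\]
and the first and last factors belong to $\cR_-$. This proves the first claim.

Since $U$ is unitary, $\sum_j|\widehat U(j)|^2=d$ and
\[
\sum_jj\,|\widehat U(j)|^2=\int\tr\Big(U^{-1}z\frac{dU}{dz}\Big).
\]
The right side is the winding number of
$\det U=\det G^+_{S,l}/\det G^-_{S,l}$, which is zero. If $m$ is the sum to be
estimated, we obtain $0\le-gm+\Delta(d-m)$.
\end{proof}

We now compare a set with its two halves.

\begin{lemma}\label{lem:compare}
Let $S\subset A$ be the disjoint union of nonempty sets $I$ and $J$ with
$\#I=\#J$, and let
\[
\delta=\Psi(S)-\tfrac12\big(\Psi(I)+\Psi(J)\big).
\]
Then $\delta\ge0$, and the following statements hold for $I$ and likewise for $J$.
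\begin{itemize}
\item[(i)] For $k\le l$ in $A$,
$\lambda^\pm_S(k,l)\ge\lambda^\pm_I(k,l)-2(\delta+\sqrt\delta)$.
\item[(ii)] For $k\in A$ there are constant unitary matrices $W^+,W^-$ such that
$\|U_{S,k}-(W^+)^*U_{I,k}W^-\|_2\le\sqrt{8\delta}$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $k$ and a sign. Put
$X_I=\Phi_{I,k}\Phi_{S,k}^{-1}=\Gamma_{I,k}\Gamma_{S,k}^{-1}$, and define $X_J$
in the same way. From $Q_I+Q_J=2Q_S$ we get $X_I^*X_I+X_J^*X_J=2I_d$ on $\T$.
Let $s_1,\ldots,s_{2d}$ be the singular values of $X_I^0$ and $X_J^0$.
Parseval's identity and \eqref{eq:det} give $\sum s_i^2\le2d$ and
$\sum\log s_i=-\delta$. Therefore
\[
\sum_i(s_i^2-1-2\log s_i)\le2\delta .
\]
With $x=2|\log s_i|$, the $i$-th term is at least
$e^{-x}-1+x\ge x^2/(2+x)$. It follows that $\delta\ge0$ and
$|\log s_i|\le\delta+\sqrt\delta$. Since
$\Gamma_{S,k}^0=(X_I^0)^{-1}\Gamma_{I,k}^0$, and similarly at $l$, statement (i)
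follows from \eqref{eq:lambda}.

Let $W_I,W_J$ be the unitary polar factors of $X_I^0,X_J^0$. Then
\[
\|X_I-W_I\|_2^2+\|X_J-W_J\|_2^2=2\sum_i(1-s_i)\le-2\sum_i\log s_i=2\delta .
\]
Restoring the signs, we have $X_I^+U_{S,k}=U_{I,k}X_I^-$. Hence
\[
W_I^+U_{S,k}-U_{I,k}W_I^-=(W_I^+-X_I^+)U_{S,k}+U_{I,k}(X_I^--W_I^-),
\]
whose $L^2$ norm is at most $2\sqrt{2\delta}$. This proves (ii).
\end{proof}

\subsection{Merging two separated sets}

We say that nonempty finite sets $I,J\subset\Z$ form a \emph{separated pair}
$(I,J)$ if
\[
\max I<\min J,\qquad\min J-\max I\ge11\diam I .
\]
There is no condition on $\diam J$. This matters for sets of sizes which grow
rapidly.

\begin{proposition}\label{prop:gain}
Let $(I,J)$ be a separated pair of subsets of $A$ with $\#I=\#J$, and let
$S=I\cup J$. The functional $\Theta=\Lambda+520\Psi$ satisfies
\[
\Theta(S)\ge\tfrac12\big(\Theta(I)+\Theta(J)\big)+\frac d{384}.
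\]
\end{proposition}

\begin{proof}
Let $\delta$ be as in Lemma \ref{lem:compare}. Put $k=\max I$, $l=\max J$,
$g=\min J-k$ and $H^\pm=H^\pm_{S,k,l}$. The definitions give
$U_{S,k}H^-=z^{k-l}H^+U_{S,l}$, that is,
\begin{equation}\label{eq:link}
z^{k-l}U_{S,l}=(H^+)^*U_{S,k}H^- .
\end{equation}
Take reduced singular value decompositions
$(H^\pm)^0=L_\pm\Sigma_\pm O_\pm^*$, where $L_\pm$ and $O_\pm$ are
$d\times\alpha$ matrices with orthonormal columns. Since $H^\pm$ is unitary
on $\T$,
\[
\|H^\pm O_\pm-L_\pm\|_2^2=2\alpha-2\tr\Sigma_\pm\le2\lambda^\pm_S(k,l).
\]
Consider the $\alpha\times\alpha$ functions
\[
B=L_+^*U_{S,k}L_-,\qquad B'=z^{k-l}O_+^*U_{S,l}O_- .
\]
By \eqref{eq:link}, $B'=(H^+O_+)^*U_{S,k}(H^-O_-)$. Using \eqref{eq:super}, we get
\[
\|B-B'\|_2\le\sqrt{2\lambda^+_S(k,l)}+\sqrt{2\lambda^-_S(k,l)}
\le2\sqrt{\Lambda(S)}.
\]
At each point of $\T$, the matrix $B$ is a unitary matrix of order $d$ with one
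row and one column deleted. Thus
\[
\|B\|_2^2\ge d-2\ge d/3 .
\]
This is the step which requires $\alpha\ge2$.

Let $P_g$ be the projection onto the frequencies $j\le-g$. By Lemma
\ref{lem:freq}, $\|P_gU_{I,k}\|_2^2\le d/12$, while $z^{k-l}U_{J,l}$ has no
frequency above $k-l+\diam J=-g$. Lemma \ref{lem:compare}(ii) then yields
\[
\|P_gB\|_2\le\sqrt{d/12}+\sqrt{8\delta},\qquad
\|(1-P_g)B'\|_2\le\sqrt{8\delta}.
\]
Combining the last three displays,
\[
\sqrt{d/3}\le\sqrt{d/12}+2\sqrt{8\delta}+2\sqrt{\Lambda(S)}.
\]
Hence $d/12\le64\delta+8\Lambda(S)$, or
\begin{equation}\label{eq:first}
\Lambda(S)\ge\frac d{96}-8\delta .
\end{equation}

On the other hand, \eqref{eq:super} and Lemma \ref{lem:compare}(i) give
\begin{equation}\label{eq:second}
\Lambda(S)\ge\Lambda(I)+\Lambda(J)-8(\delta+\sqrt\delta).
\end{equation}
Average \eqref{eq:first} and \eqref{eq:second}, and use
$4\sqrt\delta\le d/384+1536\,\delta/d\le d/384+512\,\delta$. The result is
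\[
\Lambda(S)\ge\tfrac12\big(\Lambda(I)+\Lambda(J)\big)+\frac d{384}-520\,\delta,
\]
which is the assertion.
\end{proof}

\subsection{Counting the well-conditioned sizes}

A \emph{tree of height $0$} is a singleton in $\Z$. A \emph{tree of height
$h+1$} is a union $I\cup J$, where $(I,J)$ is a separated pair of trees of
height $h$. A tree of height $h$ has $2^h$ points and contains trees of all
smaller heights. For finite nonempty $S\subset\Z$, let $h(S)$ be the largest
height of a tree contained in $S$.

\begin{lemma}\label{lem:tree}
If $t\ge0$ is an integer and $\#S\ge24^t$, then $h(S)+h(-S)\ge t$.
\end{lemma}

\begin{proof}
We use induction on $t$, the case $t=0$ being trivial. Choose in $S$ blocks
$S_1,\ldots,S_{24}$ of $24^{t-1}$ points each, every block lying to the left of
the next. Let $S_j$ have the least diameter. After replacing $S$ by $-S$ if
necessary, we may assume $j\le12$. Eleven blocks lie between $I=S_j$ and
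$J=S_{j+12}$, so $(I,J)$ is a separated pair. The same is true of any pair of
nonempty subsets of $I$ and of $J$. Therefore
\[
h(S)\ge1+\min\{h(I),h(J)\},\qquad h(-S)\ge\max\{h(-I),h(-J)\}.
\]
Apply the induction hypothesis to whichever of $I,J$ attains the minimum.
\end{proof}

\begin{proposition}\label{prop:count}
An $M$-admissible family has at most $CM^{p_0}$ members, where
$p_0=768\cdot1043\cdot\log24<2.6\cdot10^6$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:gain} and induction, a tree $S\subset A$ of height $h$
has $\Theta(S)\ge hd/384$. By Lemma \ref{lem:upper},
\[
\Theta(S)\le1040\,d\log M+8\log M+2\log d\le d\,(1043\log M+1).
\]
So $h(A)\le384(1043\log M+1)$. The family \eqref{eq:dual} gives the same bound
for $h(-A)$. By Lemma \ref{lem:tree}, $\#A<24^{h(A)+h(-A)+1}$.
\end{proof}

From now on $p=3\cdot10^6$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $\alpha\ge2$, every
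nonzero $f\in L^2(\T)$ and every $0<\varepsilon\le1$,
\[
\#\{n\ge1:\ \smin(T_{n,\alpha}(f))\ge\varepsilon\|f\|_2\}\le C\varepsilon^{-p}.
\]
\end{theorem}

\begin{proof}
Normalize $\|f\|_2=1$, and consider any finite set of sizes with
$\smin\ge\varepsilon$. Replacing $f$ by a long enough Fourier sum leaves these
matrices unchanged. So we may assume that $f$ is a Laurent polynomial with
$\|f\|_2\le1$.

Each coefficient occurs at most $\lceil n/\alpha\rceil$ times in $T_{n,\alpha}$.
Thus our sizes satisfy
$n\varepsilon^2\le|T_{n,\alpha}|^2\le\lceil n/\alpha\rceil$. Consequently at
most $\varepsilon^{-2}$ of them are smaller than $\alpha$. If one of them is at
least $\alpha$, then $\alpha\le2\varepsilon^{-2}$. In that case, by Corollary
\ref{cor:adm} and Proposition \ref{prop:count}, each of the $\alpha$ residue
classes contains at most $C\varepsilon^{-p_0}$ of our sizes $n\ge\alpha$. The
total is at most $C\varepsilon^{-p_0-2}$.
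\end{proof}

Since $\smin(T_{n,\alpha}(f))\le\|f\|_2$, the theorem says that the $j$-th
largest term of the sequence $\{\smin(T_{n,\alpha}(f))\}_n$ is at most
$Cj^{-1/p}\|f\|_2$. No smoothness of $f$ is involved.

\section{Generalizations}\label{sec:gen}

For condition numbers no symbol is needed. The next result covers in
particular all the integrable symbols considered in \cite{NSS}.

\begin{theorem}\label{thm:cond}
Let $\alpha\ge2$ and let $\{a_k\}_{k\in\Z}$ be any complex sequence. For all
$N\ge1$ and $K\ge1$,
\[
\#\{n:\ N\le n<2N,\ \kappa(T_{n,\alpha})\le K\}\le C(\alpha+1)^{p/2}K^{2p}.
\]
Moreover, $\kappa(T_{n,\alpha})>n^{1/(4p)}$ for all but $C_\alpha\sqrt N$ sizes
$n\le N$.
\end{theorem}

\begin{proof}
Suppose that the set being counted is nonempty. Let $m$ be its largest member,
and normalize $\|T_{m,\alpha}\|=1$. If $n$ is in the set, then
$T_{m,\alpha}-(T_{n,\alpha}\oplus0)$ has rank at most $2(m-n)<m$. Evaluating on
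a vector in its kernel, we find
$\|T_{n,\alpha}\|\ge\smin(T_{m,\alpha})\ge1/K$. Hence
\begin{equation}\label{eq:K2}
\smin(T_{n,\alpha})\ge K^{-2}.
\end{equation}

Let $f=\sum a_kz^k$, the sum being over the indices $k$ which occur in
$T_{m,\alpha}$. Each such index occurs in the first column or in one of the
first $\alpha$ rows, so $1/K\le\|f\|_2\le\sqrt{\alpha+1}$. Theorem
\ref{thm:main} with $\varepsilon=K^{-2}(\alpha+1)^{-1/2}$ gives the first claim.
For the second, apply the first to each interval $[2^j,2^{j+1})$ with
$K=2^{(j+1)/(4p)}$, and sum over $2^j\le N$.
\end{proof}

Hankel matrices, and also our examples, are handled by a triangular reduction.
Suppose that $f\in L^\infty(\T)$ satisfies
\begin{equation}\label{eq:interp}
a_0=1,\qquad a_{\alpha t}=0\quad(t\ne0),
\end{equation}
and let $\mu=\lceil n/\alpha\rceil$. Moving the rows with index divisible by
$\alpha$ to the top turns $T_{n,\alpha}(f)$ into
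\[
\begin{bmatrix}I_\mu&0\\Z&\cK_n\end{bmatrix},\qquad
\cK_n=[a_{r-\alpha s}]_{\,0\le r<n,\ \alpha\nmid r;\ \ \mu\le s<n}\,.
\]
Here $\|Z\|\le\|f\|_\infty$, because $Z$ is a submatrix of the matrix of
multiplication by $f$. If $\cK_n$ is invertible, then
\begin{equation}\label{eq:red}
\|T_{n,\alpha}(f)^{-1}\|\le1+(1+\|f\|_\infty)\|\cK_n^{-1}\|.
\end{equation}

Put $\beta=\alpha-1$ and $c_{\beta t+i}=a_{-(\alpha t+i+1)}$ for $t\ge0$ and
$0\le i<\beta$. Write $n=\alpha\mu-\nu$ with $0\le\nu<\alpha$, and write
$\alpha\mu-r=\alpha t+i+1$ for each row index $r$ of $\cK_n$. Then $\beta t+i$
runs through $\nu,\ldots,\beta\mu-1$. Up to the order of the rows, we obtain
\begin{equation}\label{eq:K}
\cK_n=[c_{\nu+r+\beta s}]_{r,s=0}^{m-1},\qquad m=n-\mu .
\end{equation}

\begin{corollary}\label{cor:hankel}
Let $\{c_k\}_{k\ge0}$ be any complex sequence, and let
$\mathcal H_n=[c_{r+s}]_{r,s=0}^{n-1}$. For all $N\ge1$ and $K\ge1$, at most
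$CK^{2p}$ sizes $n\in[N,2N)$ satisfy $\kappa(\mathcal H_n)\le K$. Moreover,
$\kappa(\mathcal H_n)>n^{1/(4p)}$ for all but $C\sqrt N$ sizes $n\le N$.
\end{corollary}

\begin{proof}
Let $m$ be the largest of the sizes being counted, and normalize
$\|\mathcal H_m\|=1$. As in \eqref{eq:K2}, each of them satisfies
$\|\mathcal H_n^{-1}\|\le K^2$. By a theorem of Bakonyi and Timotin \cite{BaT},
every finite square Toeplitz matrix $T$ is generated by a function of supremum
norm at most $C\|T\|$. Reversing the rows of $\mathcal H_m$, we obtain $h$ with
$\|h\|_\infty\le C$ and $\widehat h(-k)=c_k$ for $0\le k\le2m-2$.

Take $\alpha=2$ and $f(z)=1+z^{-1}h(z^2)$. By \eqref{eq:K},
$\cK_{2n}=\mathcal H_n$ for $n\le m$. By \eqref{eq:red},
$\|T_{2n,2}(f)^{-1}\|\le CK^2$ for each size being counted. Theorem
\ref{thm:main} gives the first claim, and the second follows by summing over
dyadic intervals.
\end{proof}

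\section{Examples}\label{sec:ex}

\subsection{A continuous symbol which is polynomially conditioned for all sizes}

The building blocks are sequences $\chi^{k^2}$ with $|\chi|=1$. Their Hankel
matrices are scaled Vandermonde matrices, as in the study of the partial theta
function \cite{LS}. We use the theorem of Grepstad, Kaltenb\"ock and
Neum\"uller \cite{GKN} (see also \cite{ATZ}) that, for $\phi=(\sqrt5-1)/2$,
\begin{equation}\label{eq:sudler}
\inf_{k\ge1}\ \prod_{r=1}^k|1-e^{2\pi\mathrm ir\phi}|>0 .
\end{equation}
Let $F_j$ be the Fibonacci numbers, with $F_1=F_2=1$.

\begin{lemma}\label{lem:vand}
There is an absolute constant $\gamma>0$ with the following property. If
$N=F_j\ge2$, $\omega=\exp(2\pi\mathrm iF_{j-1}/N)$ and $1\le m\le N$, then the
inverse of $[\omega^{rs}]_{r,s=0}^{m-1}$ has norm at most $N^\gamma$.
\end{lemma}

\begin{proof}
The number $\omega$ is a primitive $N$-th root of unity. Put
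$\tau_k=\prod_{r=1}^k|1-\omega^r|$ for $0\le k<N$. Since
$|\phi-F_{j-1}/N|=\phi^j/N\le1/(2N^2)$, we have
$|1-e^{2\pi\mathrm ir\phi}|\le|1-\omega^r|+\pi/N$ for $1\le r<N$. Also,
\[
\prod_{r=1}^{N-1}\Big(1+\frac{\pi}{N|1-\omega^r|}\Big)
\le\exp\Big(\frac\pi2\sum_{1\le t\le N/2}\frac1t\Big)\le CN^2 .
\]
So \eqref{eq:sudler} gives $\tau_k\ge1/(CN^2)$. The identity
$\tau_k\tau_{N-1-k}=N$ then gives $\tau_k\le CN^3$.

Let $w(z)=\prod_{s=0}^{m-1}(z-\omega^s)$. If $m<N$, the $q$-binomial theorem
shows that its coefficients have moduli $\tau_m/(\tau_k\tau_{m-k})$. If $m=N$,
then $w=z^N-1$. The columns of the inverse matrix are the coefficient vectors
of the Lagrange polynomials $w(z)/((z-\omega^r)w'(\omega^r))$. Here
$|w'(\omega^r)|=\tau_r\tau_{m-1-r}$, and each coefficient of
$w(z)/(z-\omega^r)$ is bounded by the sum of the moduli of the coefficients
of $w$. All entries of the inverse are thus bounded by a fixed power of $N$.
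\end{proof}

\begin{theorem}\label{thm:all}
There is an absolute constant $q$ with the following property. For every
$\alpha\ge2$ there are $c_\alpha>0$ and a function $f$ with absolutely
convergent Fourier series such that
\[
\smin(T_{n,\alpha}(f))\ge c_\alpha n^{-q}\qquad\text{for all }n\ge1 .
\]
In particular, $\kappa(T_{n,\alpha}(f))\le C_\alpha n^q$ for all $n\ge1$.
\end{theorem}

\begin{proof}
\emph{The blocks.} Let $\beta=\alpha-1$. The Fibonacci sequence is periodic
modulo $2\beta$, so $F_j\equiv1\pmod{2\beta}$ along an arithmetic progression
of indices. Among these Fibonacci numbers choose $N_1,N_2,\ldots$ with
\[
N_1\ge6\alpha,\qquad N_\ell^2\le N_{\ell+1}\le C_\alpha N_\ell^2 .
\]
Then $N_\ell\ge(6\alpha)^\ell$, and $m_\ell:=\sum_{t<\ell}N_t\le N_\ell$. Let
$\omega_\ell$ be the root attached to $N_\ell$ in Lemma \ref{lem:vand}. Since
$2\beta$ and $N_\ell$ are coprime, there is an $N_\ell$-th root of unity
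$\chi_\ell$ with $\chi_\ell^{2\beta}=\omega_\ell$.

Put $\rho_\ell=e^{-1/(\alpha N_\ell)}$ and
$Z_\ell=\{\zeta:\zeta^{N_\ell}=e^{-1/\alpha}\}$. The sequence $\chi_\ell^{k^2}$
has period $N_\ell$, so the discrete Fourier transform gives weights with
$|w_\zeta|\le1$ and
\begin{equation}\label{eq:dft}
\sum_{\zeta\in Z_\ell}w_\zeta\zeta^k=\rho_\ell^k\chi_\ell^{k^2}\qquad(k\ge0).
\end{equation}
Define polynomials of degree $m_\ell$ by
\[
B_\ell(z)=\prod_{t<\ell}(z^{N_t}-e^{-1/\alpha}),\qquad
\widetilde B_\ell(z)=\prod_{t<\ell}(z^{N_t}-e^{-\beta/\alpha}).
\]
For each of them the sum of the moduli of the coefficients is at most
$2^\ell\le N_\ell$. Both $B_\ell(\zeta)$ and $\widetilde B_\ell(\zeta^\beta)$
vanish for $\zeta\in Z_t$, $t<\ell$. If $\zeta\in Z_\ell$ and $t<\ell$, then
$|\zeta^{N_t}|\ge e^{-1/(2\alpha)}$. Each factor of $B_\ell(\zeta)$ and of
$\widetilde B_\ell(\zeta^\beta)$ then has modulus at least $1/(6\alpha)$, and
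both products have modulus at least $1/N_\ell$.

\emph{The symbol.} With $b=\gamma+7$, define functionals on polynomials by
\[
\cL_\ell(u)=\sum_{\zeta\in Z_\ell}
\frac{w_\zeta\,u(\zeta)}{B_\ell(\zeta)\widetilde B_\ell(\zeta^\beta)},\qquad
\cL=\sum_{\ell\ge1}N_\ell^{-4b}\cL_\ell .
\]
We have $|\cL_\ell(u)|\le N_\ell^3\max_{Z_\ell}|u|$. Let $c_k=\cL(z^k)$. Then
\[
\sum_{k\ge0}|c_k|\le\sum_\ell\frac{N_\ell^{3-4b}}{1-\rho_\ell}
\le2\alpha\sum_\ell N_\ell^{4-4b}<\infty .
\]
Define $f$ by \eqref{eq:interp}, by $a_k=0$ for $k>0$, and by
$a_{-(\alpha t+i+1)}=c_{\beta t+i}$ for $t\ge0$, $0\le i<\beta$. We have
$T_{1,\alpha}(f)=[1]$. For $n\ge2$ it suffices, by \eqref{eq:red}, to bound the
inverse of the matrix $\cK_n$ of order $m\ge1$ in \eqref{eq:K}.

\emph{The estimate.} An index $r=m_\ell+r'$ with $0\le r'<N_\ell$ is said to
have level $\ell$. To it we attach two polynomials of degree $r$,
\[
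u_r(z)=N_\ell^{2b}B_\ell(z)z^{r'},\qquad
v_r(z)=N_\ell^{2b}\widetilde B_\ell(z)z^{r'} .
\]
Let $\mathsf U$ and $\mathsf V$ be the invertible triangular matrices whose rows
are their coefficient vectors, $0\le r<m$. Then
\[
\mathsf G:=\mathsf U\cK_n\mathsf V^T
=\big[\cL\big(z^\nu u_r(z)v_s(z^\beta)\big)\big]_{r,s=0}^{m-1}.
\]

The functional $\cL_t$ contributes to the entry $(r,s)$ only if both indices
have level at most $t$. If both have level $t$, then by \eqref{eq:dft} the
contribution is $\rho_t^k\chi_t^{k^2}$, with $k=\nu+r'+\beta s'\le\alpha N_t$.
Collect these contributions in a block diagonal matrix $\mathsf G_0$. Its block
of level $t$ is a leading section of $[\omega_t^{r's'}]$, multiplied on both
sides by diagonal matrices. The norms of the inverses of these two diagonal
matrices have product at most $\rho_t^{-\alpha N_t}=e$. By Lemma
\ref{lem:vand}, the inverse of the block has norm at most $eN_t^\gamma$.

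For $t\ge2$, let $\mathsf G_t$ contain the other contributions of
$N_t^{-4b}\cL_t$, so that $\mathsf G=\mathsf G_0+\sum_{t\ge2}\mathsf G_t$. The
matrix $\mathsf G_t$ is supported on the indices of level at most $t$, of which
there are at most $2N_t$. In each nonzero entry, one of the two indices has
level less than $t$. So the entries are bounded by
\[
N_t^{-4b}\cdot N_t^{2b}N_{t-1}^{2b}\cdot N_t^3\cdot N_t^2\le N_t^{5-b}.
\]
Since $N_2\ge144$, it follows that
\[
\sum_{t\ge2}\|\mathsf G_0^{-1}\mathsf G_t\|
\le\sum_{t\ge2}eN_t^\gamma\cdot2N_t^{6-b}
=2e\sum_{t\ge2}\frac1{N_t}<\frac12 .
\]

Let $\ell$ be the level of $m-1$. We conclude that $\mathsf G$ is invertible
with $\|\mathsf G^{-1}\|\le2eN_\ell^\gamma$. Also
$\|\mathsf U\|,\|\mathsf V\|\le N_\ell^{2b+2}$. Therefore
\[
\|\cK_n^{-1}\|=\|\mathsf V^T\mathsf G^{-1}\mathsf U\|\le N_\ell^{\gamma+4b+5}.
\]
If $\ell\ge2$, then $m>N_{\ell-1}$. So $N_\ell\le C_\alpha n^2$ in all cases,
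and the theorem holds with $q=2(\gamma+4b+5)$.
\end{proof}

\subsection{Slow decay along sparse sizes}

The second example is lacunary, in the spirit of the Gammel-type series used
in \cite{Mas}.

\begin{theorem}\label{thm:sparse}
Let $\alpha\ge2$. Let $\eta_j>0$ satisfy $\sum_j\eta_j<\infty$, and let $\mu_j$
be positive integers with $\mu_{j+1}\ge2\alpha\mu_j$. There is
$f\in L^\infty(\T)$ such that
$\smin(T_{\alpha\mu_j,\alpha}(f))\ge\eta_j$ for all $j$.
\end{theorem}

\begin{proof}
Put $\epsilon_j=\sqrt{\eta_j}$. Paley's inequality \cite[Chapter 6]{Du} states
that $(\sum_j|\widehat g(k_j)|^2)^{1/2}\le C\int|g|$ for $g\in H^1$, whenever
the positive integers $k_j$ satisfy $k_{j+1}\ge2k_j$. By the Hahn--Banach
theorem there are bounded functions $h_i$, $1\le i<\alpha$, with
$Ph_i=\sum_j\epsilon_jz^{-i\mu_j}$. The symbol
\[
f(z)=1+\sum_{i=1}^{\alpha-1}z^ih_i(z^\alpha)
\]
is bounded and satisfies \eqref{eq:interp}.

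Fix $j$ and let $\mu=\mu_j$. The matrix $\cK_{\alpha\mu}$ has rows $(i,t)$, with
$1\le i<\alpha$ and $0\le t<\mu$, and columns $\mu\le s<\alpha\mu$. Its entry is
$\epsilon_k$ if $s=t+i\mu_k$ for some $k$, and zero otherwise. The indices $k>j$
do not occur. The index $k=j$ gives $\epsilon_j\Pi$, where $\Pi$ is a
permutation matrix. The indices $k<j$ give a matrix $R$ supported where
$t>\mu/2$ and $s<3\mu/2$.

The permutation matches a row with $t>\mu/2$ to the column $t+i\mu>3\mu/2$.
Hence $R\Pi^{-1}R=0$, and
\[
\cK_{\alpha\mu}^{-1}=\epsilon_j^{-1}\Pi^{-1}-\epsilon_j^{-2}\Pi^{-1}R\Pi^{-1}.
\]
Since $\|R\|\le\|f\|_\infty+\epsilon_j$, inequality \eqref{eq:red} shows that
$\eta_j\|T_{\alpha\mu_j,\alpha}(f)^{-1}\|$ is bounded in $j$. A constant
multiple of $f$ has the required property.
\end{proof}

Taking $\eta_j=j^{-1-\theta}$ with small $\theta>0$, we see that Theorem
\ref{thm:main} is false with any exponent smaller than $1$. Next, let
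$\varepsilon_n>0$ be any sequence tending to zero. Choose the $\mu_j$ so sparse
that $\eta_j=\varepsilon_{\alpha\mu_j}$ is summable. This gives a bounded symbol
with $\smin(T_{n,\alpha}(f))\ge\varepsilon_n$ for infinitely many $n$. Thus no
rate holds for all large sizes, and an exceptional set is needed in Theorem
\ref{thm:cond}.

\section{Conclusions and future work}\label{sec:end}

For $\alpha\ge2$, the ill-conditioning revealed by the distribution theorem of
\cite{NSS} is at least polynomial for most sizes, whatever the coefficients
are. There are continuous symbols for which it is at most polynomial for every
size.

Three questions remain open. The first is the best exponent in Theorem
\ref{thm:main}, which we have only placed between $1$ and $3\cdot10^6$. The
second is whether that theorem has an analogue for $f\in L^1$, where at present
we control condition numbers only. The third is the extension to block and
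multilevel structures, which we have not treated.

\end{document}
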